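# Sharp Bounds on the Bayesian–Frequentist Gap in Contextual Newsvendor and Mean-Variance Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian contextual optimization weights predictive models by a Gibbs posterior with learning rate $\lambda$ and optimizes against their pooled predictions. The known guarantees for this policy contain a misspecification term that need not vanish. We determine what can replace it when the benchmark is the best single model. We consider $n$ observations, a deterministic $\lambda$, and a Lipschitz class of point predictors of dimension $d$ with a well-spread prior.

In the bounded newsvendor problem with critical fractile other than $1/2$, the worst-case expected gap has exact order $\min\{1,\sqrt{d/n}+(d/n)^{1/4}\lambda^{-1/2}\}$. For $u$ below a constant, the worst-case probability of losing at least $u$ has exact order $\min\{1,\sqrt{d/n}\,(u^{-1}+\lambda^{-1}u^{-2})\}$. Under noisy demand, the largest possible gain obeys the same two laws. Thus the recommended scaling $\lambda\asymp n^{-1/2}$ can be inconsistent, and a worst-case root-$n$ rate requires $\lambda\gtrsim n^{1/2}$.

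For mean-variance problems with a return density bounded below on a ball, we prove the same bound in expectation over every compact convex feasible set. A second-order cone constraint attains it for all $\lambda\le\sqrt{n/d}$.

**Keywords:** Contextual Stochastic Optimization; Gibbs Posterior; Newsvendor; Mean-Variance Optimization; Lower Bounds

## 1 Introduction

In contextual stochastic optimization, a decision-maker uses observed features to act before an uncertain outcome is revealed (Bertsimas and Kallus, 2020). Decision-focused methods fit a predictive model by minimizing the cost of the decisions it induces (Elmachtoub and Grigas, 2022). Xie, Abdin, and Fang (2026) introduced a Bayesian version of this approach. They place a Gibbs posterior on the models and minimize the cost averaged over the models' predictions. They call the result the *Bayesian contextual policy* (BCP).

The central quantity for this policy is the *Bayesian–frequentist gap*, its risk minus that of the best single model. Proposition 1 of Xie et al. bounds the gap from both sides. Their Theorem 2 gives an $O(n^{-1/2})$ oracle inequality up to residual terms and leads to the scaling $\lambda\asymp n^{-1/2}$. Both results contain the Wasserstein distance between the true conditional law and the posterior predictive law. If outcomes are noisy and the point predictions concentrate, this distance stays bounded away from zero. The results therefore leave open whether BCP is consistent and how much aggregation can gain.

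We answer both questions for the newsvendor and mean-variance problems, the two canonical smooth problems in that paper. Table 1 summarizes the answer for the newsvendor.

**Table 1.** Worst-Case Expected Newsvendor Gap (fixed dimension, critical fractile $\tau\ne1/2$)

| Learning rate | Exact order |
|---|---|
| $\lambda\lesssim n^{-1/2}$ | $1$ |
| $n^{-1/2}\lesssim\lambda\lesssim n^{1/2}$ | $n^{-1/4}\lambda^{-1/2}$ |
| $\lambda\gtrsim n^{1/2}$ | $n^{-1/2}$ |

We make three contributions, all for bounded problems with Lipschitz predictors and a well-spread prior.

- For the newsvendor, we bound the gap in expectation and in probability with no misspecification term (Theorem 1). For $\tau\ne1/2$, we show that the bounds are sharp simultaneously in the sample size, the dimension, the learning rate, and the deviation level (Theorem 2). Under noisy demand, the same holds for the gain.

- We show that slow rates already occur for fixed instances with linear predictors. For $\tau\ne1/2$, two distributions generate identical model costs, and whatever aggregation gains under one it loses under the other (Proposition 3). In regular misspecified models, we compute the leading term of the gap at $\lambda\asymp n^{-1/2}$. It has order $n^{-1/4}$ and can take either sign (Proposition 4).

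- For mean-variance problems under a density condition, we prove the same expected rate over every compact convex feasible set. A conic example attains it for $\lambda\le\sqrt{n/d}$ (Theorem 3). Here BCP can leave the convex hull of the models' decisions, so agreement among those decisions does not suffice to obtain the rate.

### 1.1 Related Literature

Three lines of work are closest to ours. To our knowledge, the only earlier risk bounds for BCP itself are those of Xie et al. (2026).

The first line concerns aggregation with exponential weights. PAC-Bayes bounds control a random draw from the posterior (Alquier, 2024), and Jensen's inequality transfers them to the posterior mean under a convex loss. For strongly convex losses, Høgsgaard, Rebeschini, and Wegel (2026) proved optimality in expectation by a leave-one-out tilting argument. BCP is a quantile or a projected mean, so Jensen's inequality is unavailable. For binary votes, the bounds of Freund, Mansour, and Schapire (2004) and Lecué (2006) have leading constant at least two.

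The second line relates posterior dispersion to generalization. Watanabe (2010) did so asymptotically through the functional variance, and Aminian et al. (2021) gave an exact information-theoretic identity. Caponnetto and Rakhlin (2006) showed that near-minimizers of the empirical risk approach one another even when the population minimizer is not unique. Our Proposition 1 is a finite-sample relative of these results and also uses leave-one-out tilting. Proposition 2 uses the integration by parts of Stein (1981), which is standard for Gibbs measures in spin glass theory (Chatterjee, 2014).

The third line gives lower bounds. Audibert (2007) and Lecué and Mendelson (2013) used random-walk fluctuations to show that exponentially weighted rules can be suboptimal. Our construction combines this idea with the random energy model of Derrida (1981). We add a convex penalty that turns many different values of the walk into near-ties.

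Section 2 fixes the setting, Section 3 bounds posterior dispersion, and Section 4 states the results on the gap. Section 5 lists what remains open. The proofs are collected in the e-companion.

## 2 Preliminaries

### 2.1 Policies and Decision Problems

Let $S_1,\dots,S_n$ be independent copies of $S=(X,Y)\sim\mathbb P$. We write $\mathbb Pg$ and $\mathbb P_ng$ for population and sample averages. A point predictor $f_\theta:\mathcal X\to\mathcal Y$ induces a decision and a realized cost,
$$\pi_\theta(x)\in\operatorname*{argmin}_{z\in\mathcal Z}c(z;f_\theta(x)),\qquad \ell(\theta,(x,y))=c(\pi_\theta(x);y).$$
Put $R(\theta)=\mathbb P\ell(\theta,\cdot)$, $R_n(\theta)=\mathbb P_n\ell(\theta,\cdot)$, and $R^\star=\min_\theta R(\theta)$.

**Definition 1 (BCP and Its Gap).** For a prior $\rho_0$ and a deterministic $\lambda>0$, the Gibbs posterior is $\rho_n(d\theta)\propto e^{-\lambda nR_n(\theta)}\rho_0(d\theta)$. For any probability measure $\rho$ on $\Theta$, let
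$$\pi_\rho(x)\in\operatorname*{argmin}_{z\in\mathcal Z}\int c(z;f_\theta(x))\,\rho(d\theta),\qquad G(\rho)=\mathbb P\,c(\pi_\rho(X);Y)-R^\star .$$
The gap is $G_n=G(\rho_n)$. Its positive part $G_n^+$ is the *loss* and its negative part $G_n^-$ is the *gain*.

In the **newsvendor problem**, $\mathcal Z=\mathcal Y=[0,1]$ and
$$c(z;y)=\tau(y-z)^++(1-\tau)(z-y)^+,\qquad \tau\in(0,1).$$
Then $\pi_\theta=f_\theta$, and $\pi_\rho(x)$ is the $\tau$-quantile $Q_\tau$ of $f_\theta(x)$ under $\rho$. If the quantiles form an interval, we take its midpoint. Put $\tau_0=\min\{\tau,1-\tau\}$.

In the **mean-variance problem**, $\mathcal Y$ is the unit ball of $\mathbb R^{d_y}$, $\mathcal Z$ is a nonempty closed convex subset of that ball, and
$$c(z;y)=\tfrac12\|z\|^2-y^\top z .$$
A general positive definite risk matrix reduces to this form by a linear change of variables and scaling. With $\Pi$ the projection onto $\mathcal Z$, we have $\pi_\theta=\Pi(f_\theta)$ and $\pi_\rho=\Pi(\int f_\theta\,d\rho)$.

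### 2.2 Assumptions

Throughout, $2\le d\le n$ are integers.

**Assumption 1 (Dimension).** $(\Theta,\varrho)$ is a compact metric space, and $\|f_\theta(x)-f_{\theta'}(x)\|\le\varrho(\theta,\theta')$ for all $x$. Every closed ball of radius $r\in(0,1]$ has prior mass at least $(r/2)^d$.

The mass condition holds for the uniform prior on a convex body in $\mathbb R^d$ of diameter at most 2 in any norm. It also holds for the uniform prior on at most $2^d$ models. Larger diameters, larger Lipschitz constants, and prior densities bounded below can be absorbed by increasing $d$. We do not assume that the model is well specified or that its best parameter is unique.

Each of the next two assumptions is used only where it is invoked.

**Assumption 2 (Noisy Demand).** For some $\sigma>0$, $\inf_t\mathbb E[\,|Y-t|\mid X]\ge\sigma$ almost surely.

**Assumption 3 (Return Density).** For some $\sigma>0$ and some measurable map $y_0$, the law of $Y$ given $X=x$ has a density $p(\cdot\mid x)$ that is at least $\sigma$ on the ball of radius $\sigma$ around $y_0(x)$.

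Our rates are expressed through
$$\varepsilon=\sqrt{\frac dn},\qquad \psi=\varepsilon+\sqrt{\frac\varepsilon\lambda},\qquad \chi(u)=\min\Big\{1,\ \frac\varepsilon u+\frac{\varepsilon}{\lambda u^2}\Big\}.$$
Constants hidden in $\lesssim$ and $\gtrsim$ may depend on $\tau$, $\sigma$, and $d_y$ where these are relevant. They never depend on $n$, $d$, $\lambda$, or $u$.

## 3 Posterior Dispersion

Write $\langle\cdot\rangle$ for the average over independent draws $\theta,\theta'\sim\rho_n$. Define
$$T_n=\langle R(\theta)\rangle-R^\star,\qquad \Delta_n=\big\langle\mathbb P|\ell(\theta,\cdot)-\ell(\theta',\cdot)|\big\rangle .$$
Posterior concentration says that $T_n$ is small. This allows two draws to be equally good on average while behaving differently on individual observations. The quantity $\Delta_n$ measures that disagreement.

**Proposition 1 (Dispersion of Costs).** Under Assumption 1, in either problem and for all $u\in(0,1]$,
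$$\mathbb E[T_n+\Delta_n]\lesssim\psi,\qquad \Pr(T_n+\Delta_n\ge u)\lesssim\chi(u).$$

Thus, once $\lambda\gg\varepsilon$, posterior draws incur nearly the same cost on a typical new observation, however many optimal models there are.

For mean-variance problems we need more. Two predictions can be far apart while their projections are close, and their average can then project elsewhere. The relevant quantity couples predictions with decisions:
$$K_{\theta,\theta'}(x)=\tfrac12\big(f_\theta(x)-f_{\theta'}(x)\big)^\top\big(\pi_\theta(x)-\pi_{\theta'}(x)\big).$$
It is nonnegative because projections are monotone.

**Proposition 2 (Prediction–Decision Covariance).** In the mean-variance problem, Assumptions 1 and 3 imply $\mathbb E\langle\mathbb PK_{\theta,\theta'}\rangle\lesssim\psi^2$.

The bound has order $\psi^2$ even though the predictions themselves need not concentrate.

## 4 Theoretical Analysis of the Gap

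### 4.1 The Newsvendor Problem

**Theorem 1 (Bounds without a Misspecification Term).** Consider the newsvendor problem under Assumption 1, and let $u\in(0,1]$.

(i) $\mathbb EG_n^+\lesssim\min\{1,\psi\}$ and $\Pr(G_n\ge u)\lesssim\chi(u)$.

(ii) If Assumption 2 also holds, then $\mathbb EG_n^-\lesssim\min\{1,\psi\}$ and $\Pr(G_n\le-u)\lesssim\chi(u)$.

Xie et al. (2026) note that their lower bound leaves room for a persistent gain when the best parameter is not unique. By part (ii), under noisy demand and at any fixed $\lambda$, the expected gain is $O(n^{-1/4})$.

Our main result shows that none of the four bounds can be improved.

**Theorem 2 (Matching Lower Bounds).** Let $\tau\ne1/2$. There is $u_0\in(0,1]$, depending only on $\tau$, with the following property. For all $2\le d\le n$, $\lambda>0$, and $u\in(0,u_0]$, there are two newsvendor instances satisfying Assumptions 1 and 2, with $\sigma=\tau_0^2/8$, such that:

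(i) in the first, $G_n\ge0$ always and $\Pr(G_n\ge u)\gtrsim\chi(u)$;

(ii) in the second, $\Pr(G_n\le-u)\gtrsim\chi(u)$.

For $u=u_0\min\{1,\psi\}$, the first instance has $\mathbb EG_n\gtrsim\min\{1,\psi\}$ and the second has $\mathbb EG_n^-\gtrsim\min\{1,\psi\}$.

Hence, for $\tau\ne1/2$ and $d/n\to0$, the worst-case expected gap vanishes exactly when $\lambda\gg\sqrt{d/n}$. It is $O(\sqrt{d/n})$ exactly when $\lambda\gtrsim\sqrt{n/d}$.

Moreover, no learning rate gives a guarantee that is logarithmic in the confidence level. For every $\lambda$, some instance suffers a constant loss with probability at least of order $\sqrt{d/n}$. By contrast, McDiarmid's inequality gives the empirical risk minimizer sub-Gaussian deviations above the level $O(\sqrt{d/n})$.

### 4.2 Linear Predictors

The instances in Theorem 2 depend on $n$ and $\lambda$. The slow term in $\psi$ already appears in a fixed instance with linear predictors and a log-concave posterior.

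**Proposition 3 (Gain and Loss from Identical Costs).** Let $\tau\ne1/2$. For each $d\ge2$, there are a class $f_\theta(x)=\tau+\theta^\top x$ with a uniform prior on a convex body and two distributions, satisfying Assumptions 1 and 2, with the following properties. Denote their gaps by $G^{\rm u}$ (unfavorable) and $G^{\rm f}$ (favorable).

(i) The random function $\theta\mapsto\ell(\theta,S)$ has the same law under both distributions.

(ii) $G^{\rm u}(\rho)=-G^{\rm f}(\rho)\ge0$ for every probability measure $\rho$.

(iii) $\mathbb EG_n^{\rm u}\gtrsim\min\{1,\sqrt{\varepsilon/\lambda}\}$ for all $n\ge d$ and all $\lambda>0$.

Parts (i) and (ii) apply to every rule that computes $\rho$ from the realized costs of the individual models. Examples are other priors, variational approximations, and bootstrap ensembles. Any such rule loses under one distribution what it gains under the other. Validating the cost of the pooled policy itself falls outside this class of rules.

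In Proposition 3, all parameters are optimal. The next result shows that the recommended scaling can also be slow when the optimum is unique and nondegenerate.

**Proposition 4 (Regular Models).** Fix a newsvendor instance with $f_\theta(x)=\theta^\top x$, bounded $X$, and a uniform prior on a convex body whose interior contains a minimizer $\theta^\star$ of $R$. Suppose the conditional distribution function $F(y\mid x)$ has a uniformly bounded density $p(y\mid x)$ that is continuous in $y$ at $x^\top\theta^\star$. Suppose also that $H=\mathbb E[p(X^\top\theta^\star\mid X)XX^\top]$ is positive definite. If $\lambda\to0$ and $n\lambda\to\infty$, then in probability
$$\sqrt{n\lambda}\;G_n\longrightarrow\Phi^{-1}(\tau)\;\mathbb E\Big[\big(F(X^\top\theta^\star\mid X)-\tau\big)\sqrt{X^\top H^{-1}X}\Big],$$
where $\Phi$ is the standard normal distribution function.

The underlying normal approximation is classical for fixed $\lambda$ (Chernozhukov and Hong, 2003). It shows that BCP adds a safety stock proportional to the posterior standard deviation. This adjustment generally lies outside the model class, so under misspecification it can change the risk at first order.

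For example, let $X=(1,A)$ with $A$ uniform on $\{-1,0,1\}$. Let $Y=1/4+\delta A^2+U/2$, where $U$ is independent and uniform on $[0,1]$ and $|\delta|$ is small. The limit is then $-\frac29(\sqrt5-\sqrt2)\,\delta\,\Phi^{-1}(\tau)$. For $\delta\ne0$, $\tau\ne1/2$, and $\lambda\asymp n^{-1/2}$, the gap has order $n^{-1/4}$ and changes sign with $\delta$.

### 4.3 The Mean-Variance Problem

**Theorem 3 (Mean-Variance Gap).**

(i) Under Assumptions 1 and 3, $\mathbb E|G_n|\lesssim\min\{1,\psi\}$, with a constant that does not depend on $\mathcal Z$.

(ii) Let $\mathcal Z=\{z\in\mathbb R^3:\|(z_1,z_2)\|\le z_3,\ \|z\|\le1\}$. For all $2\le d\le n$ and $\lambda>0$, there are two instances satisfying Assumptions 1 and 3, with $\sigma=1/2$, in which respectively
$$\mathbb EG_n\gtrsim\min\{1,\sqrt{\varepsilon/\lambda}\}\qquad\text{and}\qquad-\mathbb EG_n\gtrsim\min\{1,\sqrt{\varepsilon/\lambda}\}.$$

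The two parts match whenever $\lambda\le\sqrt{n/d}$. So the threshold $\lambda\asymp\sqrt{n/d}$ persists although the cost is strongly convex and the policy uses only the posterior mean prediction.

Both problems have decisions that vary continuously with the prediction. Without such a property, no learning rate need be consistent.

**Example 1 (A Binary Decision).** Let $\mathcal Z=\{0,1\}$, $\mathcal Y=[-1,1]$, and $c(z;y)=(1+zy)/2$, with ties resolved to $z=0$. Let $X$ be uniform on $\{1,2\}$, and let $Y$ be independent of $X$ with $\mathbb EY>0$. Take the uniform prior on $[0,1]$ and
$$f_\theta(1)=\min\{\theta-3/4,\,0\},\qquad f_\theta(2)=1/4-\theta .$$
Models in $[0,1/4]$ err only at context 1, models in $[3/4,1]$ err only at context 2, and the others err at both. Condition 1 of Xie et al. holds with $\theta^\star=1/8$.

BCP always errs at context 1. The posterior is uniform within each of the three intervals, so BCP also errs at context 2 whenever $\rho_n([3/4,1])\ge\rho_n([0,1/4])$. By symmetry, $\Pr(G_n=\mathbb EY/4)\ge1/2$ for every $n$ and $\lambda$.

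## 5 Concluding Remarks

Under our assumptions, the misspecification term in the Bayesian–frequentist gap can be replaced in expectation by $\sqrt{d/n}+(d/n)^{1/4}\lambda^{-1/2}$. For the asymmetric newsvendor with noisy demand, the largest gain and the largest loss have the same order at every learning rate. Learning rates that allow a constant gain also allow a constant loss.

Our lower bounds do not cover $\tau=1/2$ or polyhedral mean-variance problems, where better rates may be possible. We also do not treat learning rates chosen by validating the pooled policy, or comparison with the best probability measure over models.

---

# E-Companion

## EC.1 Supplementary Lemmas

**Lemma EC.1 (Uniform Deviations).** Let Assumption 1 hold.

(a) If $|g_\theta(s)|\le L$ and $g_\theta(s)$ is $L$-Lipschitz in $\theta$, then $\mathbb E\sup_\theta|\mathbb P_ng_\theta-\mathbb Pg_\theta|\lesssim L\varepsilon$.

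(b) If $g_\vartheta(s)\in[0,1]$ is 1-Lipschitz in $\vartheta\in\Theta^2$ for the maximum metric, then $\mathbb E\sup_\vartheta(\mathbb Pg_\vartheta-8\,\mathbb P_ng_\vartheta)\lesssim\varepsilon^2$.

*Proof.* Balls of radius $r/2$ around points at mutual distance greater than $r$ are disjoint. Hence $\Theta$ has an $r$-net of size at most $(4/r)^d$ for $r\le1$.

For (a), we use the maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1). It bounds the expectation by a constant times $Ln^{-1/2}$ times the uniform entropy integral. That integral is at most $\int_0^1\sqrt{1+d\log(4/r)}\,dr\lesssim\sqrt d$.

For (b) and $j\ge1$, take a $2^{-j-2}$-net $\mathcal N_j$ of $\Theta^2$ of size at most $2^{2d(j+4)}$. For $\nu\in\mathcal N_j$, let $A_{j,\nu}=\{g_\nu>\frac34 2^{-j}\}$. If $\nu_j$ is a net point nearest to $\vartheta$, then
$$\{g_\vartheta>2^{-j}\}\subseteq A_{j,\nu_j}\subseteq\{g_\vartheta>2^{-j-1}\}.$$
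Summing the geometric series gives $g_\vartheta\le\sum_j2^{-j}\mathbb 1_{A_{j,\nu_j}}\le4g_\vartheta$.

Since $1-e^{-1}>1/2$, every event $A$ satisfies $\mathbb E\exp\{n(\mathbb P(A)/2-\mathbb P_n(A))\}\le1$. By Jensen's inequality,
$$\mathbb E\max_{\nu\in\mathcal N_j}\big(\mathbb P(A_{j,\nu})-2\mathbb P_n(A_{j,\nu})\big)\le\frac{2\log|\mathcal N_j|}n .$$
Multiplying by $2^{-j}$ and summing proves (b). ∎

The next lemma converts a cost process into two newsvendor instances. Put $a=\tau_0^2/2$ and $\kappa=|\tau-1/2|$.

**Lemma EC.2 (Mirror Pairs).** Let $\xi$ be a bounded random vector with the same law as $-\xi$. Let $h_\theta(\xi)=V_\theta(\xi)+b(\theta)\in[-1,1]$ be 1-Lipschitz in $\theta$, where $V_\theta$ is linear in $\xi$ and $\min b=0$. With quantiles taken over $\theta\sim\rho$, define
$$I(\rho)=\tfrac12\,\mathbb E_\xi\big[Q_{1-\tau_0}(V_\theta(\xi))-Q_{\tau_0}(V_\theta(\xi))\big]\ge0 .$$
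There are two newsvendor instances with 1-Lipschitz predictors that satisfy Assumption 2 with $\sigma=\tau_0^2/8$. In both,
$$\ell(\theta,S)=a\,h_\theta(\xi)+\tau(1-\tau)-aU,\tag{EC.1}$$
where $U$ is uniform on $[0,1]$ and independent of $\xi$. For every $\rho$, their gaps satisfy
$$0\le G^{\rm u}(\rho)-aI(\rho)\le a\max b,\qquad 0\le G^{\rm f}(\rho)+aI(\rho)\le a\max b .\tag{EC.2}$$

*Proof.* Use $\xi$ as the context, and consider
$$f_\theta=\tau+\frac{a\,h_\theta}{1-\tau},\quad Y=\frac{aU}{1-\tau}\qquad\text{and}\qquad f_\theta=\tau-\frac{a\,h_\theta}{\tau},\quad Y=1-\frac{aU}\tau .$$
All predictions lie within $\tau_0/2$ of $\tau$. In the first instance $Y\le\tau_0/2\le f_\theta$, and in the second $Y\ge1-\tau_0/2\ge f_\theta$. This gives (EC.1). Demand is uniform on an interval of length at least $a$, so Assumption 2 holds with $\sigma=a/4$.

We have $\min_\theta\mathbb Eh_\theta=0$. The two gaps are therefore $a\,\mathbb E_\xi Q_\tau(h_\theta)$ and $a\,\mathbb E_\xi Q_{1-\tau}(h_\theta)$. Call the instance with the higher quantile level unfavorable.

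By the symmetry of $\xi$, we have $\mathbb E_\xi Q_{1-\tau_0}(V_\theta)=-\mathbb E_\xi Q_{\tau_0}(V_\theta)=I(\rho)$. Finally, adding $b$ raises each quantile by an amount between $0$ and $\max b$. ∎

We will use the fact that the closed interval between the $\tau_0$-quantile and the $(1-\tau_0)$-quantile has mass at least $2\kappa$.

The last lemma is a standard extreme-value estimate, proved here for completeness.

**Lemma EC.3 (Minimum of Random Walks).** Let $W_*$ be the minimum of $M=2^d$ independent sums of $n$ independent uniform signs. There is an interval $J\subseteq[-n,n]\cap[-3\varepsilon n,3\varepsilon n]$ of length at most $50/\varepsilon$ with $\Pr(W_*\in J)\ge2/3$.

*Proof.* Hoeffding's inequality gives $\Pr(|W_*|>3\varepsilon n)\le2Me^{-9d/2}<0.05$. For $d\le4$ this suffices, because $6\varepsilon n=6d/\varepsilon$.

For $d\ge5$, put $\nu=\lfloor(d-1)/4\rfloor\ge d/8$ and $\gamma=\sqrt{\nu/(8n)}\ge\varepsilon/8$. Let $F$ be the distribution function of one sum $W$. Split its steps into $\nu$ blocks, each of length at least $n/(2\nu)$. By the Paley–Zygmund inequality, a block of length $l$ has sum at most $-\sqrt l/2$ with probability at least $3/32$. Thus $F(-\gamma n)\ge16^{-\nu}\ge2/M$.

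Let $w_0\le-\gamma n$ be the smallest point with $F(w_0)\ge2/M$. Then $\Pr(W_*>w_0)\le e^{-2}$. For support points $w\le w_0$,
$$\frac{\Pr(W=w-2)}{\Pr(W=w)}=\frac{n+w}{n-w+2}\le e^{-\gamma}.$$
With $j=\lceil3/\gamma\rceil$, it follows that
$$\Pr(W_*<w_0-2j)\le Me^{-\gamma j}F(w_0-2)\le2e^{-3}.$$
Take $J=[w_0-2j,w_0]\cap[-n,n]\cap[-3\varepsilon n,3\varepsilon n]$. The three failure probabilities sum to less than $1/3$. ∎

## EC.2 Omitted Proofs in Section 3

### EC.2.1 Proof of Proposition 1

In both problems, $|\ell|\le2$ and $\ell$ is 2-Lipschitz in $\theta$.

*Step 1: the excess risk of a draw.* The Gibbs variational principle gives
$$\langle R_n\rangle\le\int R_n\,d\rho+\frac{\mathrm{KL}(\rho\,\|\,\rho_0)}{\lambda n}$$
for every $\rho$. Let $\rho$ be the prior conditioned on a ball of radius $r\le1$ around a minimizer of $R$. By Lemma EC.1(a),
$$\mathbb ET_n\lesssim\varepsilon+r+\frac{\varepsilon^2}\lambda\log\frac2r .$$
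Take $r=\varepsilon^2/\lambda$ if this is at most 1, and otherwise use the boundedness of $T_n$. In either case,
$$\mathbb ET_n\lesssim\varepsilon(1+\lambda^{-1/2})\le\psi .$$
Since $\lambda^{-1/2}\le1+1/(\lambda u)$ for $u\le1$, Markov's inequality also gives $\Pr(T_n\ge u)\lesssim\chi(u)$.

*Step 2: one more observation.* Let $S_{n+1}$ be a fresh observation, and put
$$g(\theta)=R(\theta)-\ell(\theta,S_{n+1}),\qquad Z=g-\langle g\rangle .$$
The function $t\mapsto\log\langle e^{tZ}\rangle$ is convex and vanishes at $0$. Its value at $\lambda$ is thus at most $\lambda$ times its derivative there:
$$\log\langle e^{\lambda Z}\rangle\le\lambda\Big(\int g\,d\tilde\rho-\langle g\rangle\Big),\qquad \tilde\rho(d\theta)\propto\exp\Big(\lambda R(\theta)-\lambda\sum_{i=1}^{n+1}\ell(\theta,S_i)\Big)\rho_0(d\theta).$$
By independence, $\mathbb E\langle g\rangle=0$. The measure $\tilde\rho$ is symmetric in all $n+1$ observations, so
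$$\mathbb E\int g\,d\tilde\rho=\mathbb E\int(R-R_{n+1})\,d\tilde\rho\lesssim\varepsilon .$$
Therefore $\mathbb E\log\langle e^{\lambda Z}\rangle\lesssim\lambda\varepsilon$.

*Step 3: from the exponential moment to dispersion.* The function $\phi(t)=e^t-1-t$ is convex and nonnegative. Since $\langle Z\rangle=0$,
$$\langle e^{\lambda Z}\rangle=1+\langle\phi(\lambda Z)\rangle\ge1+\langle\phi(\lambda Z^+)\rangle\ge1+\phi(\lambda\langle Z^+\rangle)\ge\cosh(\lambda\langle Z^+\rangle).$$
For $t\ge0$, we have $\log\cosh t\ge t^2/(2+2t)$, and the right side is convex and increasing. Let $D_n=\mathbb E[\langle Z^+\rangle\mid S_1,\dots,S_n]$. Jensen's inequality gives
$$\mathbb E\,\frac{\lambda D_n^2}{1+\lambda D_n}\lesssim\varepsilon .$$
Markov's inequality now yields $\Pr(D_n\ge u)\lesssim\chi(u)$. A second use of Jensen's inequality yields $\lambda(\mathbb ED_n)^2\lesssim\varepsilon(1+\lambda\mathbb ED_n)$, so $\mathbb ED_n\lesssim\psi$.

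Finally, $\langle|g(\theta)-g(\theta')|\rangle\le4\langle Z^+\rangle$ and $\langle|R(\theta)-R(\theta')|\rangle\le2T_n$. Hence $\Delta_n\le4D_n+2T_n$, and both claims follow. ∎

### EC.2.2 Proof of Proposition 2

Fix a continuously differentiable probability density $\varphi$ on $\mathbb R^{d_y}$ supported in the ball of radius $\sigma$ around $0$. On the ball of Assumption 3, set
$$\omega(x,y)=\frac{\varphi(y-y_0(x))}{p(y\mid x)},\qquad \zeta(x,y)=-\frac{\nabla\varphi(y-y_0(x))}{p(y\mid x)},$$
and set both to zero elsewhere. These functions are bounded in terms of $\sigma$ and $d_y$. They satisfy $\mathbb E[\omega\mid X]=1$ and $\mathbb E[\zeta\mid X]=0$. For every smooth vector field $\Psi$, integration by parts gives
$$\mathbb E[\zeta^\top\Psi(Y)\mid X]=\mathbb E[\omega\operatorname{div}\Psi(Y)\mid X].\tag{EC.3}$$

Condition on $X_i$ and on the other observations, and regard $\Psi(Y_i)=\langle f_\theta(X_i)\rangle$ as a function of $Y_i$. The unnormalized posterior depends on $Y_i$ only through the factor $\exp(\lambda Y_i^\top\pi_\theta(X_i))$. Thus $\Psi$ is smooth, and
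$$\operatorname{div}\Psi=\lambda\Big(\langle f_\theta(X_i)^\top\pi_\theta(X_i)\rangle-\langle f_\theta(X_i)\rangle^\top\langle\pi_\theta(X_i)\rangle\Big)=\lambda\langle K_{\theta,\theta'}(X_i)\rangle .$$
Apply (EC.3) and average over $i$. Since $\mathbb P(\zeta^\top f_\theta)=0$ for every $\theta$, Lemma EC.1(a) gives
$$\lambda\,\mathbb E\langle\mathbb P_n(\omega K_{\theta,\theta'})\rangle=\mathbb E\langle\mathbb P_n(\zeta^\top f_\theta)\rangle\lesssim\varepsilon .$$

The functions $\omega K_{\theta,\theta'}$ are nonnegative, bounded, and Lipschitz in $(\theta,\theta')$. After division by a constant, Lemma EC.1(b) applies to them. We obtain
$$\mathbb E\langle\mathbb PK_{\theta,\theta'}\rangle=\mathbb E\langle\mathbb P(\omega K_{\theta,\theta'})\rangle\lesssim\frac\varepsilon\lambda+\varepsilon^2\le\psi^2 .\qquad∎$$

## EC.3 Omitted Proofs in Section 4

We prove Proposition 3 before Theorem 2, which uses it.

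### EC.3.1 Proof of Theorem 1

Fix $(x,y)$ and let $Q=\pi_{\rho_n}(x)$. Each of the sets $\{f_\theta(x)\ge Q\}$ and $\{f_\theta(x)\le Q\}$ has posterior mass at least $\tau_0$.

(i) On one of these two sets, $\ell(\theta,(x,y))\ge c(Q;y)$. Suppressing $(x,y)$, we get
$$\tau_0\big(c(Q;y)-\langle\ell\rangle\big)\le\langle(\ell-\langle\ell\rangle)^+\rangle\le\langle|\ell(\theta)-\ell(\theta')|\rangle .$$
Integrating gives $G_n\le T_n+\Delta_n/\tau_0$. Now apply Proposition 1 and $|G_n|\le1$.

(ii) The cost is 1-Lipschitz in $z$, so $-G_n\le T_n-G_n\le\mathbb P\langle|f_\theta-\pi_{\rho_n}|\rangle$. For each $\theta$, the point $Q$ lies between $f_\theta(x)$ and $f_{\theta'}(x)$ with probability at least $\tau_0$ over $\theta'$. Therefore
$$\tau_0\langle|f_\theta(x)-Q|\rangle\le\langle|f_\theta(x)-f_{\theta'}(x)|\rangle .$$

For $z>z'$, put $t=(1-\tau)z+\tau z'$. The difference $c(z;y)-c(z';y)$ equals $t-y$ clipped to the interval $[-\tau(z-z'),(1-\tau)(z-z')]$. Its absolute value is thus at least
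$$\min\{\tau_0|z-z'|,\,|y-t|\}\ge\tau_0|z-z'|\,|y-t| .$$
Assumption 2 now gives $\Delta_n\ge\tau_0\sigma\,\mathbb P\langle|f_\theta-f_{\theta'}|\rangle$. Hence $-G_n\le\Delta_n/(\tau_0^2\sigma)$, and Proposition 1 applies. ∎

### EC.3.2 Proof of Proposition 3

Let $\Theta$ be the product of $d'=\lfloor d/2\rfloor\ge d/3$ unit discs, normed by the largest Euclidean norm of a factor. It has diameter 2, so the uniform prior satisfies Assumption 1. Let $\xi=0$ with probability $1/2$, and otherwise let $\xi$ be uniform on the signed coordinate vectors of $\mathbb R^{2d'}$.

Apply Lemma EC.2 with $V_\theta(\xi)=\theta^\top\xi$ and $b=0$. Rescale the contexts to $X=a\xi/(1-\tau)$ and $X=-a\xi/\tau$, so that both instances use $f_\theta(x)=\tau+\theta^\top x$. Parts (i) and (ii) are then (EC.1) and (EC.2).

For (iii), the posterior is a product over the discs. On disc $j$ its density is proportional to $\exp(-a\lambda W_j^\top\theta_j)$, where $W_j\in\mathbb Z^2$ is the corresponding block of $\sum_i\xi_i$. Put $\beta_j=a\lambda\|W_j\|$.

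Let $s$ be the component of $\theta_j$ along a unit vector orthogonal to $W_j$. Its density is proportional to $\phi(\sqrt{1-s^2})$, where $\phi(x)=\int_{-x}^xe^{\beta_jt}\,dt$. This density is largest at $s=0$. For $x\ge1/2$,
$$(\log\phi)'(x)\le\beta_j+1/x\le\beta_j+2 .$$
So the density stays within a factor $e^{1/2}$ of its maximum for $|s|\le\frac12(1+\beta_j)^{-1/2}$. The maximum is therefore $O(\sqrt{1+\beta_j})$, which implies $\operatorname{Var}(s)\gtrsim1/(1+\beta_j)$.

One of the two coordinates of $\theta_j$ has at least half this variance. Marginals of log-concave densities are log-concave, and a log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Theorem 5.1 and Lemma 5.5). The two quantiles of that coordinate are thus $\gtrsim\kappa(1+\beta_j)^{-1/2}$ apart. Averaging over contexts gives
$$\mathbb EG_n^{\rm u}\gtrsim\mathbb E(1+\lambda\|W_1\|)^{-1/2}.$$

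We have $\mathbb E\|W_1\|\le\sqrt{n/(2d')}\le2/\varepsilon$ and $\Pr(W_1=0)\ge(1-1/(2d'))^n\ge2^{-3/\varepsilon^2}$. With Jensen's inequality, these give
$$\mathbb EG_n^{\rm u}\gtrsim\max\big\{(1+2\lambda/\varepsilon)^{-1/2},\ 2^{-3/\varepsilon^2}\big\},\tag{EC.4}$$
which proves (iii). ∎

### EC.3.3 Proof of Theorem 2

Put $M=2^d$, $\beta=a\lambda/5$, and $c_0=a\kappa/(10e)$. Let $\xi$ be uniform on $\{-1,1\}^M$. Let $W_k$ be the sum of the $k$th coordinates of the $n$ sampled contexts, and let $W_*=\min_kW_k$.

*Step 1: one walk dominates.* Apply Lemma EC.2 to the finite class $h_k(\xi)=\xi_k/5$, with the discrete metric and the uniform prior. Its Gibbs weights are $q_k\propto e^{-\beta W_k}$, and its dispersion is
$$\Delta_n=\frac a5\Big(1-\sum_kq_k^2\Big)\ge\frac a5\Big(1-\max_kq_k\Big).$$
By Proposition 1 and Markov's inequality, there is $c_1\in(0,c_0/2]$, depending only on $\tau$, such that $\psi\le c_1$ implies $\Pr(\max_kq_k<1-\kappa)\le1/6$.

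Suppose first that $\psi>c_1$. Then $\varepsilon$ or $\varepsilon/\lambda$ is bounded below by a constant, so (EC.4) gives $\mathbb EG_n^{\rm u}\gtrsim1$ for the instances of Proposition 3. There $G_n^{\rm u}\in[0,1]$ has the same law as $-G_n^{\rm f}$. Both thus exceed a constant with constant probability, and the theorem follows for small enough $u_0$.

From now on, let $\psi\le c_1$. With $J$ from Lemma EC.3, the event
$$E=\{W_*\in J,\ \max_kq_k\ge1-\kappa\}$$
has probability at least $1/2$. This event does not depend on the penalty chosen next.

*Step 2: a penalty that creates near-ties.* Let $u\le u_0\le c_0/2$. Put $u'=\max\{u,\varepsilon\}$ and $m=\lfloor c_0/(2u')\rfloor$. Then $m\ge1$ and $m\gtrsim1/u'$.

Split the integers in $J$ into consecutive blocks of size $\lfloor m/\beta\rfloor+1$, the last possibly shorter. The number $N$ of blocks satisfies
$$N\le1+\frac{100}{\varepsilon(1+m/\lambda)} .$$
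Keep the $\min\{m,N\}$ blocks with the largest values of $\Pr(E,\ W_*\in\text{block})$. Let $E'\subseteq E$ be the event that $E$ occurs and $W_*$ lies in a kept block. Then
$$\Pr(E')\ge\tfrac12\min\{1,m/N\}\gtrsim\min\{1,\varepsilon(m+m^2/\lambda)\}\gtrsim\chi(u')\ge\chi(u).\tag{EC.5}$$
The last inequality holds because either $u'=u$ or $\chi(u')=1$.

Choose one integer from each kept block. List these as $w_1\ge\dots\ge w_m$, with repetitions if $N<m$. Divide $[1,2]$ into $m$ equal segments. Let $B$ be the continuous function with slope $-w_j$ on segment $j$ and with minimum zero. It is deterministic and convex. Both $|B'|$ and $B$ are bounded by $\min\{n,3\varepsilon n\}$.

*Step 3: the instances.* Let $\Theta=[1,2]\times\{1,\dots,M\}$, with the uniform prior and the metric $\max\{|t-t'|,\mathbb 1_{k\ne k'}\}$. A ball of radius $r\le1$ has mass at least $r2^{-d}\ge(r/2)^d$. Apply Lemma EC.2 with
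$$V_{(t,k)}(\xi)=\frac{t\,\xi_k}5,\qquad b(t,k)=\frac{B(t)}{5n}.$$
Their sum lies in $[-1,1]$ and is 1-Lipschitz, and $\max b\le\varepsilon$. In both instances, the posterior density is proportional to
$$\exp\{-\beta(tW_k+B(t))\}.$$

*Step 4: the posterior is spread out on $E'$.* Let $k_*$ attain $W_*$. Since $t\ge1$, the posterior mass of index $k$ is at most $e^{-\beta(W_k-W_*)}=q_k/q_{k_*}$ times that of $k_*$. On $E'$, the index $k_*$ therefore has mass at least $1-\kappa$.

Conditionally on $k_*$, the density of $t$ is proportional to $e^{-\Lambda(t)}$, where $\Lambda(t)=\beta(tW_*+B(t))$. This function is convex, and it is linear on each segment. On $E'$, some $j$ has $|W_*-w_j|\le m/\beta$, so $|\Lambda'|\le m$ on segment $j$.

Take a grid point $t_0$ that minimizes $\Lambda$. By convexity, the segment adjacent to $t_0$ on the side of segment $j$ also has $|\Lambda'|\le m$. Hence $\Lambda\le\Lambda(t_0)+1$ on an interval of length $1/m$. The conditional density of $t$ is thus at most $em$ everywhere.

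For any $\xi$, the interval between the two quantiles of $V_\theta(\xi)$ has mass at least $2\kappa$. At least $\kappa$ of this mass comes from $k_*$, where $V_\theta(\xi)$ has conditional density at most $5em$. So the interval has length at least $\kappa/(5em)$, and
$$aI(\rho_n)\ge c_0/m\ge2u' .$$
By (EC.2), on $E'$ we have $G_n^{\rm u}\ge u$ and $G_n^{\rm f}\le-2u'+\varepsilon\le-u$. Also, $G_n^{\rm u}\ge0$ always. Together with (EC.5), this proves (i) and (ii).

Finally, if $u\le\psi$ then $\chi(u)\ge1/4$, because either $\varepsilon\ge\psi/2$ or $\varepsilon/\lambda\ge\psi^2/4$. Taking $u=u_0\min\{1,\psi\}$ gives the bounds in expectation. ∎

### EC.3.4 Proof of Proposition 4

Put $N=n\lambda$, extend the newsvendor cost to all real $z$, and define the convex function
$$L_n(v)=N\big[R_n(\theta^\star+v/\sqrt N)-R_n(\theta^\star)\big].$$
The map $z\mapsto\mathbb E[c(z;Y)\mid X=x]$ has the Lipschitz derivative $F(z\mid x)-\tau$. Since $\nabla R(\theta^\star)=0$, dominated convergence gives $\mathbb EL_n(v)\to v^\top Hv/2$. Also, $\operatorname{Var}L_n(v)=O(\lambda\|v\|^2)\to0$.

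Random convex functions that converge pointwise in probability converge uniformly on compact sets in probability (Pollard, 1991). With probability tending to one, $L_n$ therefore exceeds some fixed $\gamma>0$ on the unit sphere. Since $L_n(0)=0$, convexity then gives $L_n(v)\ge\gamma\|v\|$ outside the unit ball. It follows that the posterior law of $v=\sqrt N(\theta-\theta^\star)$ converges to $\mathcal N(0,H^{-1})$ in total variation, in probability.

When this distance is below $\eta<\tau_0$, the $\tau$-quantile of $v^\top x$ lies between the Gaussian quantiles of levels $\tau-\eta$ and $\tau+\eta$, for every $x$. Thus, uniformly over bounded $x$,
$$\pi_{\rho_n}(x)=x^\top\theta^\star+N^{-1/2}\Big(\Phi^{-1}(\tau)\sqrt{x^\top H^{-1}x}+o_{\Pr}(1)\Big).$$
Expand the conditional expected cost to first order around $x^\top\theta^\star$ and integrate over $x$. The remainder is $O_{\Pr}(1/N)$, which proves the claim. ∎

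### EC.3.5 Proof of Theorem 3

(i) Projection onto a closed convex set satisfies $\|\Pi v-\Pi v'\|^2\le(v-v')^\top(\Pi v-\Pi v')$. Take $v=f_\theta(x)$ and $v'=\langle f_\theta(x)\rangle$, and average over $\theta$. At every $x$,
$$\langle\|\pi_\theta-\pi_{\rho_n}\|^2\rangle\le\big\langle(f_\theta-\langle f_\theta\rangle)^\top\pi_\theta\big\rangle=\langle K_{\theta,\theta'}\rangle .$$
The cost is 2-Lipschitz in $z$, so
$$|G_n|\le T_n+2\sqrt{\langle\mathbb PK_{\theta,\theta'}\rangle}.$$
Propositions 1 and 2, Jensen's inequality, and the boundedness of $G_n$ finish the proof.

(ii) Let $\Theta$ be the product of $d$ unit circles, with the uniform prior. Let $\varrho$ be half the largest arc distance between corresponding factors. A ball of radius $r\le1$ has mass $(2r/\pi)^d\ge(r/2)^d$. Let $X$ be uniform on $\{1,\dots,d\}$, and set
$$s=\tfrac18\min\{1,\sqrt{\varepsilon/\lambda}\},\qquad f_\theta(j)=\tfrac14(\theta_j,-1)+s(\theta_j,1).$$
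Independently of $X$, let $Y$ be uniform on the ball of radius $1/2$ around $(0,0,\pm1/2)$. The two signs define the two instances. Assumptions 1 and 3 hold.

For $v\in\mathbb R^2$ and $t<0$, the projection of $(v,t)$ onto the second-order cone is
$$\tfrac12(\|v\|+t)^+\,(v/\|v\|,\,1),$$
read as zero when $v=0$. All projections below lie in the unit ball, so they are also the projections onto $\mathcal Z$. In particular, $\pi_\theta(j)=s(\theta_j,1)$, and every model has risk $s^2\mp s/2$.

The posterior is a product over the circles. Its $j$th factor has density proportional to $\exp(\lambda s\,W_j^\top\theta_j)$, where $W_j=\sum_{i:X_i=j}(Y_{i1},Y_{i2})$. Write $\langle\theta_j\rangle=r_jv_j$ with $r_j\in[0,1]$ and $\|v_j\|=1$. The projection formula gives
$$\pi_{\rho_n}(j)=s_j(v_j,1),\qquad s_j=\Big(s-\tfrac12\big(\tfrac14+s\big)(1-r_j)\Big)^+ .$$
The conditional gap at context $j$ is $(s-s_j)(\pm\frac12-s-s_j)$. Since $s+s_j\le1/4$,
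$$\pm G_n\ge\frac1{4d}\sum_{j=1}^d\min\Big\{s,\frac{1-r_j}8\Big\}.\tag{EC.6}$$

It remains to bound $1-r_j$ from below. Put $\beta_j=\lambda s\|W_j\|$, and let $\alpha\in[-\pi,\pi]$ be the angle from $v_j$ to $\theta_j$. Its density is proportional to $e^{\beta_j\cos\alpha}$. This stays within a factor $e^{1/2}$ of its maximum for $|\alpha|\le(1+\beta_j)^{-1/2}$, so the density is $O(\sqrt{1+\beta_j})$ everywhere. Hence $|\alpha|\gtrsim(1+\beta_j)^{-1/2}$ with posterior probability at least $1/2$, and
$$1-r_j=\langle1-\cos\alpha\rangle\gtrsim\frac1{1+\beta_j}.$$

Since $\mathbb E\|W_j\|^2\le n/d$, we have $\|W_j\|\le2/\varepsilon$ with probability at least $3/4$. On that event $\beta_j\le2\lambda s/\varepsilon\le1/(32s)$, so $1-r_j\gtrsim s$. Taking expectations in (EC.6) gives $\pm\mathbb EG_n\gtrsim s$. ∎
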